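# Optimal Convergence Rates for One-Point Stochastic Gradient Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Langevin dynamics (SGLD) computes its next iterate from the current iterate and from gradients evaluated there. We ask how far the guarantee of Zou, Xu and Gu can be improved if the SGLD update is replaced by an *arbitrary* rule of this kind, with any batch size. From a warm start their bound is $\tilde O(d^2\rho^{-4}\epsilon^{-2})$ iterations, where $\rho$ is the Cheeger constant. We prove that a rule that preserves every target must be affine in the gradient, and deduce that the best such rule needs $\Theta(d^2\rho^{-2}\log(1/\epsilon))$ iterations. For rules that preserve the target only up to a small error, we find the largest possible step size up to a factor $\log d$. It follows that every rule with the Euclidean symmetries of SGLD needs $\Omega(d\rho^{-2}\log(1/\epsilon)/\log d)$ iterations at high accuracy. The lower bounds hold with exact gradients and Lipschitz Hessians, while the upper bounds use one stochastic gradient per step.

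## 1 Introduction

This paper concerns sampling from $\pi\propto e^{-f}$ on $\mathbb R^d$, where $f=n^{-1}\sum_{i=1}^nf_i$, by algorithms modelled on the Langevin diffusion $dX_t=-\nabla f(X_t)dt+\sqrt2\,dB_t$. When $n$ is large the standard choice is SGLD (Welling and Teh, 2011). It draws a mini-batch $\mathcal I$ of size $B$ and sets
$$x_{k+1}=x_k-\frac\eta B\sum_{i\in\mathcal I}\nabla f_i(x_k)+\sqrt{2\eta}\,\xi_k,\qquad \xi_k\sim N(0,I).\tag{1.1}$$

For smooth dissipative potentials, SGLD was analyzed by Raginsky et al. (2017), Xu et al. (2018) and Zou et al. (2021). The last work bounds the total variation error, for every batch size, by a geometrically decaying term plus a bias of order $\eta^{1/2}$. With $B\asymp d$, this gives $\tilde O(d^2\rho^{-4}\epsilon^{-2})$ iterations from a warm start and $\tilde O(d^4\rho^{-4}\epsilon^{-2})$ gradient evaluations from a Gaussian start.

Many modifications of (1.1) have been proposed, including projection, taming, clipping, covariance correction, and skewed or lattice noise. Each computes the new iterate from the old one and from gradients at that single point. We prove lower bounds for all such rules at once. In the parameter ranges given in Sections 4 and 5, our contributions are as follows.

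- A rule that leaves every target invariant has a transition kernel that is affine in the gradient. Only measurability is assumed.
- The optimal iteration complexity of these unbiased rules is $\Theta(dM^2\rho^{-2}\log(1/\epsilon))$, where $M$ is the size of the gradients. This is $\Theta(d^2\rho^{-2}\log(1/\epsilon))$ in the regime above, whatever the batch size.
- If one step may move the target by a small $\delta$ in total variation, the largest possible step size is $1/(d\min\{d,\log(1/\delta)\})$, up to a factor $\log d$. For rules with the symmetries of SGLD, the factor $d^2\rho^{-4}$ above can therefore be reduced to its square root at high accuracy, and no further.

**Notation.** The letters $C$ and $c$ denote large and small absolute constants. We write $|\cdot|$ for Euclidean and operator norms, $\hat x=x/|x|$, $\gamma=N(0,I)$, and $\wedge,\vee$ for minimum and maximum. The Poincaré constant of $\pi$ is $C_P$. The Hermite polynomials are defined by $e^{zs-z^2/2}=\sum_j\mathrm{He}_j(s)z^j/j!$. Throughout, $d\ge4$.

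## 2 Related Work

Upper bounds for SGLD have been refined by Li and Wang (2022), Das et al. (2023) and Paulin and Whalley (2026). Other updates include the Barker rule (Mauri and Zanella, 2024), lattice walks (Mensch et al., 2026) and second-order noise correction (Ye et al., 2026). Chen, Chewi, Daskalakis and Rakhlin (2026) need only $\tilde O(C_P(L\sqrt d+\sigma^2))\,\mathrm{polylog}(1/\epsilon)$ queries from a warm start, for smoothness $L$ and light-tailed noise of size $\sigma$. Their sampler queries several points per step. The Zig-Zag process (Bierkens et al., 2019) is exact with subsampled gradients, and our upper bounds use a skeleton of it.

Known lower bounds are of three kinds. The first comes from gradient noise (Chatterji et al., 2022; Chen, Chewi, Daskalakis and Rakhlin, 2026). For light-tailed noise it gives order $\sigma^2\rho^{-2}$ queries, hence $\sigma^2\rho^{-2}/B$ iterations, and says nothing for exact gradients. The second consists of exact-oracle bounds, such as the bound linear in the log-Sobolev condition number of Zhou and Suzuki (2026), which has no factor of $d$. The third concerns prescribed schemes or structured families (Zhang et al., 2020; Chen, Chewi, Lu and Zhang, 2026; Sharma, 2026).

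Our bounds restrict where the gradient is evaluated, but not how it is used. The closest classification result is that of Ma et al. (2015) for continuous-time diffusions. We know of no earlier discrete-time counterpart.

## 3 One-Point Gradient Rules

A *rule* with batch size $B$ is a Markov kernel $T$ from $(\mathbb R^d)^{B+1}$ to $\mathbb R^d$. It generates the chain
$$x_{k+1}\sim T\big(x_k,(\nabla f_i(x_k))_{i\in\mathcal I};\,\cdot\,\big),$$
with a fresh uniform mini-batch at each step. We denote the kernel of this chain by $P$. The rule may depend on every parameter of the problem class and on the desired accuracy.

We write $T(x,g;\cdot)$ when all $B$ gradients equal $g$. The rule is *isotropic* if $T(x,g;\cdot)$ is the law of $x+Z_g$, where $Z_{Og}$ has the law of $OZ_g$ for every orthogonal $O$. SGLD is isotropic. The Projected SGLD of Zou et al. is a rule but is not isotropic. Their Metropolized SGLD is not a rule.

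The following rule will show that our lower bounds are sharp.

> **Algorithm 1** (one step from $x$, with rate function $\Lambda>0$).
> 1. With probability $1/2$, stay at $x$.
> 2. Otherwise draw a uniform index $i$, a uniform unit vector $v$, and $E\sim\mathrm{Exp}(1)$.
> 3. Let $p$ be $\langle\nabla f_i(x)+\nabla\log\Lambda(x),v\rangle/\Lambda(x)$, clipped to $[-\frac12,\frac12]$. Replace $v$ by $-v$ with probability $(1+p)/2$.
> 4. Move to $x+rv$, where $\int_0^r\Lambda(x+sv)\,ds=E$.

This is a subsampled Zig-Zag process observed at its proposed event times, with the direction redrawn each time. We claim no novelty for this mechanism.

## 4 Main Results

We first define the problem class and the measures of error. Recall that $\pi$ has Cheeger constant at least $\rho$ if every set $A$ has boundary measure at least $\rho\,(\pi(A)\wedge\pi(A^c))$.

**Definition 4.1 (Instances).** The class $\mathcal F_M$ consists of the finite sums in which each $\nabla f_i$ is $3$-Lipschitz, $|\nabla f_i(0)|\le M$, and $\langle\nabla f(x),x\rangle\ge\frac12|x|^2-M^2$. Its members with Cheeger constant at least $\rho$ form $\mathcal F_M(\rho)$. The subclass $\mathcal G_M$ consists of the noiseless instances $f_1=\dots=f_n=\frac12|x|^2+W$ with
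$$\sup|\nabla W|<M,\qquad\sup|\nabla^2W|<2,\qquad\mathrm{Lip}(\nabla^2W)<2.$$

After the scaling $x\mapsto\sqrt\beta x$, the class $\mathcal F_M$ is that of Zou et al. with constants $(m,b,L,G)=(\frac12,1,3,1)$ and inverse temperature $\beta=M^2$. The rates quoted in Section 1 apply at $M=\sqrt d$. All our lower bounds use only instances from $\mathcal G_M$, so they also hold under the Hessian Lipschitz assumption of that paper.

**Definition 4.2 (Defect and mixing time).** A rule has *defect* at most $\delta$ on a class if $\|\pi P-\pi\|_{TV}\le\delta$ for every instance in it. It is *unbiased* if $\delta=0$. The mixing time $t_{\rm mix}(\epsilon)$ of an instance is the least $K$ such that $\|\mu_0P^K-\pi\|_{TV}\le\epsilon$ for every *warm start*, meaning every law $\mu_0\le2\pi$.

Our first theorem determines the form of an unbiased rule.

**Theorem 4.3.** *Let $T$ be unbiased on $\mathcal G_M$. There are a Markov kernel $T_0$ and a measurable map $w:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with $|w|\le1/M$ such that, for every $f=\frac12|x|^2+W\in\mathcal G_M$ and almost every $x$,*
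$$P(x,dy)=\big(1+\langle\nabla W(x),w(x,y)\rangle\big)\,T_0(x,dy).\tag{4.1}$$

Thus the gradient can only reweight a fixed distribution of moves, and it must do so linearly. In particular, a rule without discretization bias has no subsampling bias when given the mini-batch average of components from $\mathcal G_M$. The same linearity limits its speed.

**Theorem 4.4.** *Let $M\ge\sqrt d$, $\rho\le c$ and $e^{-\rho M/16}\le\epsilon\le c$. For all $n\ge B\ge1$,*
$$\inf_T\ \sup_{\mathcal F_M(\rho)}t_{\rm mix}(\epsilon)\ \asymp\ \frac{dM^2}{\rho^2}\log\frac1\epsilon,$$
*where $T$ ranges over the rules that are unbiased on $\mathcal F_M$. The implied constants are absolute, and Algorithm 1 attains the upper bound.*

**Remark 4.5.** Zou et al. use the Cheeger constant of $\pi$ conditioned on a large ball. Our hard instances here and in Theorem 5.2 are log-concave. For them, conditioning on a ball of mass at least $1/2$ changes the constant by at most an absolute factor (Milman, 2009).

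The next corollary covers multimodal targets and reversibility.

**Corollary 4.6.** *Let $T$ be unbiased on $\mathcal F_M$, with $M\ge\sqrt d$.*

*(a) For every $f\in\mathcal G_{M/2}$, if $P^K$ has norm at most $1/2$ on the mean-zero functions in $L^2(\pi)$, then $K\ge M^2C_P/16$.*

*(b) For $C\le\ell\le cM$, some bimodal target in $\mathcal G_M$ has $C_P=e^{\Theta(\ell^2)}$ and $t_{\rm mix}(1/10)\ge c\,dM^2C_P$. Algorithm 1 attains this order.*

*(c) If $P$ is $\pi$-reversible for every $f\in\mathcal G_M$, then on these instances $P(x,\{x\})=1$ for almost every $x$.*

Zou et al. control the bias by the distance to a $\pi$-reversible chain. By (c), no useful rule makes that distance zero, although Algorithm 1 makes the bias zero.

## 5 Lower Bounds under Approximate Invariance

We now allow a small defect, and take $M=\sqrt d$. To define a step size for an arbitrary rule, apply it once to a randomly centered Gaussian target:
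$$a\sim N(0,I/4),\qquad X\sim N(a,I),\qquad Y\sim T(X,X-a;\cdot),\qquad Z=Y-X.\tag{5.1}$$
The *effective step size* is $\eta(T)=\frac1{2d}\mathbb E[|Z|^2\wedge d^2]$. For (1.1) with $\eta\le1$ it is of order $\eta$.

**Theorem 5.1.** *Let $d\ge C$ and $0\le\delta\le d^{-C}$. Every rule with defect at most $\delta$ on $\mathcal F_{\sqrt d}(1/2)$ satisfies*
$$\eta(T)\le\frac{C\log d}{d\,(d\wedge\log(1/\delta))}.$$
*Algorithm 1 attains defect at most $\delta$ on $\mathcal F_{\sqrt d}$ with $\eta(T)\ge c/[d\,(d\wedge\log(1/\delta))]$.*

Up to logarithms, zero defect is therefore possible exactly for step sizes below $d^{-2}$. Between $d^{-2}$ and $d^{-1}$, the smallest possible defect is $\exp(-\tilde\Theta(1/(d\eta)))$. For isotropic rules this yields a bound on the mixing time.

**Theorem 5.2.** *Let $d\ge C$, $d^{-1/2}\le\rho\le c$ and $e^{-d}\le\delta\le d^{-C}$. Every isotropic rule with defect at most $\delta$ on $\mathcal F_{\sqrt d}(\rho)$ satisfies*
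$$\sup_{\mathcal F_{\sqrt d}(\rho)}t_{\rm mix}(1/10)\ge\frac{c\,d\log(1/\delta)}{\rho^2\log d}.$$
*Algorithm 1 with constant $\Lambda$ is such a rule and attains $Cd\rho^{-2}\log(1/\delta)$.*

**Corollary 5.3.** *Take $d,\rho$ as above and $e^{-d/3}\le\epsilon\le d^{-C}$. Suppose an isotropic rule has error at most $\epsilon$ at times $K$ and $K+1$, for every instance in $\mathcal F_{\sqrt d}(\rho)$ and every warm start. Then $K\ge c\,d\rho^{-2}\log(1/\epsilon)/\log d$, whatever the batch size. Algorithm 1 achieves this guarantee with $K\le Cd\rho^{-2}\log^2(1/\epsilon)$.*

## 6 Proof Outline

This section explains the argument and states three lemmas. Appendix A derives the main results, and Appendix B proves the lemmas.

### 6.1 Proof Technique and Novelty

**Proof technique.** Unbiasedness says that an integral of the form $\int e^{-f}F(x,\nabla f)\,dx$ vanishes for all $f$. The integrand is then a null Lagrangian, and scalar null Lagrangians are affine in the gradient (see Ball et al., 1981).

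An affine kernel that stays nonnegative on a ball of radius $M$ carries Fisher information of trace $O(M^{-2})$ about the gradient. A typical direction receives a $1/d$ share of it. The same effect drives lower bounds under local privacy (Duchi et al., 2018). A change of measure on paths, as in the fluctuation–response inequality of Dechant and Sasa (2020), turns this into slow mixing.

**Technical novelty.** The first new point is that invariance alone forces this information constraint, even without noise. The second is a stable version of the argument. An approximately invariant rule need not be close to an affine kernel pointwise, so we show instead that its Hermite coefficients of degree two and higher are small. The loss at degree $j$ is only $d^{O(j)}$.

### 6.2 Comparing Two Targets

An unbiased rule needs many steps to distinguish two potentials with close gradients.

**Lemma 6.1.** *Let $T$ be unbiased on $\mathcal G_M$. Let $f$ and $\tilde f=f+\psi$ lie in $\mathcal G_{M/2}$, let $\tilde\pi\propto e^{-\tilde f}$, and let $P$ be the kernel for $f$. Then*
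$$D_{KL}(\tilde\pi\,\|\,\tilde\pi P^K)\le\frac{2K}{M^2}\,\mathbb E_{\tilde\pi}|\nabla\psi|^2.\tag{6.1}$$
*After composing both potentials with a suitable orthogonal map, independent of $K$,*
$$D_{KL}(\tilde\pi\,\|\,\tilde\pi P^K)\le\frac{2K}{M^2}\,\mathbb E_{\tilde\pi}\Big[\frac{|\nabla\psi|^2}{d-1}+\langle\nabla\psi,\hat x\rangle^2\Big].\tag{6.2}$$

### 6.3 Approximate Linearity

In (5.1), put $t=1/\sqrt5$ and $U=(t^2X-a)/t$. Then $U\sim\gamma$ is independent of $X$, and the rule sees the gradient $(1-t^2)X+tU$. The next lemma says that the law of the jump is nearly affine in $U$.

**Lemma 6.2.** *Under the hypotheses of Theorem 5.1, let $\delta_0=\delta+e^{-d/8}$. There is an absolute $\vartheta>0$ such that, for all $j\ge2$, $\xi\in\mathbb R^d$ and unit vectors $\zeta$,*
$$\big|\mathbb E[\mathrm{He}_j(\langle\zeta,U\rangle)\,e^{\mathrm i\langle\xi,Z\rangle}]\big|\le C\,j!\,\delta_0^{\vartheta}\,(1+|\xi|).$$

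### 6.4 Convergence of Algorithm 1

All the upper bounds come from one estimate.

**Lemma 6.3.** *Let $M\ge\sqrt d$ and $e^{-M^2}\le\delta\le1/e$, and run Algorithm 1 on $\mathcal F_M$.*

*(i) With $\Lambda(x)=6(|x|\vee8M)+4M$ it is unbiased. In this case put $\Lambda_0=52M$.*

*(ii) With $\Lambda\equiv\Lambda_0=CM\sqrt{\log(1/\delta)/d}$ it is isotropic and has defect at most $\delta$.*

*In both cases, with $\tau=Cd\Lambda_0^2(1\vee C_P)$, every warm start satisfies*
$$\|\mu_0P^K-\pi\|_{TV}\le e^{-K/\tau}+\sqrt{\tau\delta}+K\delta.$$

## 7 Conclusion

We found the optimal complexity of unbiased one-point rules up to constants, and the optimal step size at a given defect up to $\log d$. Larger batches improve neither. These are not oracle lower bounds, and samplers that use function values, several query points or momentum can escape the mixing bounds.

Three gaps remain. Corollary 5.3 leaves a factor $\log(1/\epsilon)\log d$, and it assumes isotropy and $\epsilon\le d^{-C}$. The bounds in terms of $\rho$ require $\rho\gtrsim1/M$; for exponentially slow targets we prove sharpness only in terms of $C_P$. Finally, we do not determine the extra cost of a cold start.

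## Appendix A: Proofs of the Main Results

We use the following published facts.

- **(F1)** A log-concave law on $\mathbb R$ with variance $\sigma^2$ has Cheeger constant at least $1/(\sqrt3\sigma)$ (Bobkov, 1999). The Cheeger constant of a product is at least $1/(2\sqrt6)$ times the least of those of its factors (Bobkov and Houdré, 1997).
- **(F2)** If $\nabla^2f\succeq0.9I$, the Cheeger constant is at least $1/2$ (Bakry and Ledoux, 1996).
- **(F3)** We have $C_P\le4\rho^{-2}$. The Poincaré constant of a product is the largest of those of its factors. An even density $p$ on $\mathbb R$ has $C_P\le4\sup_{s>0}\int_s^\infty p\int_0^sp^{-1}$ (see Bakry et al., 2014).

Write $x=(s,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$. Let $\Psi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\Psi''(u)=u\wedge1$ for $u\ge0$.

### A.1 Proof of Theorem 4.3

Call $W$ admissible if $\frac12|x|^2+W\in\mathcal G_M$. Fix $\varphi\in C_c(\mathbb R^d)$ and put $F(x,u)=\int\varphi(y)\,T(x,x+u;dy)-\varphi(x)$. This function is bounded and measurable, and unbiasedness gives
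$$\int e^{-W(x)}F(x,\nabla W(x))\,d\gamma(x)=0\quad\text{for all admissible }W.\tag{A.1}$$

*Step 1: $F$ is affine in $u$ almost everywhere.* Take $\omega\in C_c^\infty(\{|u|<M\})$ and $h\in C_c^\infty(\mathbb R^d)$. For small $|r|$, the function $\langle u,\cdot\rangle+rh$ is admissible for all $u\in\operatorname{supp}\omega$. Integrating (A.1) against $\omega(u)\,du$ and shifting $u$ gives
$$\int e^{-rh}F_\omega(x,r\nabla h)\,d\gamma=0,\qquad F_\omega(x,p)=\int\omega(u-p)e^{-\langle u-p,x\rangle}F(x,u)\,du.$$
The function $F_\omega$ is smooth in $p$, with locally bounded derivatives. Put $A(x)=\nabla_p^2F_\omega(x,0)$. Differentiating twice at $r=0$,
$$\int\Big(\nabla h^\top A\nabla h-2h\langle\nabla_pF_\omega(x,0),\nabla h\rangle+h^2F_\omega(x,0)\Big)d\gamma=0.$$
For $\chi\in C_c^\infty$, add this identity for $h=\chi\cos\langle\xi,x\rangle$ and $h=\chi\sin\langle\xi,x\rangle$, and subtract it for $h=\chi$. The result is $\int\chi^2\,\xi^\top A\xi\,d\gamma=0$ for all $\chi$ and $\xi$. Hence, for almost every $x$,
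$$A(x)=\int\nabla_u^2\big(\omega(u)e^{-\langle u,x\rangle}\big)F(x,u)\,du=0.$$
Let $\omega$ range over a countable $C^2$-dense family. For almost every $x$, the distributional Hessian of $F(x,\cdot)$ then vanishes on $\{|u|<M\}$. So $F(x,\cdot)$ agrees almost everywhere on this ball with an affine function.

*Step 2: the kernels.* With $u$ uniform on the ball, define
$$T_0(x,\cdot)=\mathbb E\,T(x,x+u;\cdot),\qquad T_1(x,\cdot)=\tfrac{d+2}{M^2}\,\mathbb E[u\,T(x,x+u;\cdot)].$$
Let $w$ be a jointly measurable density of $T_1$ with respect to $T_0$. Apply Step 1 to a countable dense set of functions $\varphi$. Since $\mathbb Euu^\top=M^2I/(d+2)$, we obtain
$$T(x,x+u;\cdot)=(1+\langle u,w(x,\cdot)\rangle)\,T_0(x,\cdot)\quad\text{for almost every }(x,u).$$
Nonnegativity for a countable dense set of $u$ forces $|w|\le1/M$ almost everywhere. Set $w=0$ on the exceptional set.

*Step 3: every potential.* The graph of $\nabla W$ is a null set, so one more argument is needed. Let $\bar F$ be defined as $F$ is, but from the affine kernel, and put $D=F-\bar F$. Then $D=0$ for almost every $(x,u)$.

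Fix an admissible $W$. By Fubini's theorem, $\bar F$ satisfies (A.1) at $W+\langle u,\cdot\rangle$ for almost every small $u$, and by continuity it does so at $W$. Thus $D$ satisfies (A.1) for every admissible function.

Let $\chi\in C_c^\infty$ be positive on an open ball $\mathcal B$ and zero elsewhere, and put $h=\chi(x)(b+\langle u,x\rangle)$. For each $x\in\mathcal B$, the linear map $(b,u)\mapsto\nabla h(x)$ is onto. For almost every small $(b,u)$ we therefore have $D(x,\nabla W+\nabla h)=0$ almost everywhere in $\mathcal B$. Subtracting (A.1) for $D$ at $W+h$ from the same identity at $W$ leaves $\int_{\mathcal B}e^{-W}D(x,\nabla W)\,d\gamma=0$.

As $\mathcal B$ is arbitrary, $D(x,\nabla W(x))=0$ almost everywhere. Using countably many $\varphi$ gives (4.1). ∎

### A.2 Proof of Theorem 4.4

*Upper bound.* The hypotheses imply that $M\ge1/\rho$ is large and that $\epsilon\ge e^{-M}$. Apply Lemma 6.3(i) with $\delta=e^{-M^2}$ and $K=\lceil\tau\log(3/\epsilon)\rceil$. By (F3), $\tau\le CdM^2\rho^{-2}\le CM^6$, so each of the three error terms is at most $\epsilon/3$.

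*The hard target.* Put $\alpha=C_0\rho$ for a large constant $C_0$, and set $D=\frac12\log(1/\epsilon)$ and $\ell=D/\alpha\le M/32$. By the choice of $c$ in the theorem, $\alpha$ is small and $D$ is large. Fix $a\in\mathbb R^{d-1}$ with $|a|=M/8$, and let
$$f(x)=v(s)+\tfrac12|x_\perp-a|^2,\qquad v(s)=-\alpha s+\Psi(|s|-\ell).$$
We have $\int e^{-v}\asymp e^D/\alpha$, and the first marginal is log-concave with variance $O(\alpha^{-2})$. By (F1), the Cheeger constant is at least $\rho$ if $C_0$ is large. The set $A=\{s\le\ell/2\}$ has $\pi(A)\le Ce^{-D/2}$.

*The comparison target.* We choose $\psi$ so that the radial term in (6.2) is negligible. Let $R=2(|a|^2+d-1)^{1/2}\ge M/4$. Fix a smooth nonincreasing $\kappa$ that is constant near $0$ and equals $1/r$ for $r\ge1/4$. Define
$$\psi(x)=2\log\big(1+e^{\alpha s\kappa(|x|/R)}\big).$$
Its first three derivatives are bounded by $C\alpha$, and $\langle\nabla\psi,\hat x\rangle=0$ for $|x|\ge R/4$. The function $W=f-\frac12|x|^2$ has $|\nabla W|\le M/8+\ell+2$, and its Hessian is $1$-Lipschitz with norm at most $1$. Hence $f$ and $\tilde f=f+\psi$ lie in $\mathcal G_{M/2}$.

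We have $\psi\ge0$, and $\psi\le2\log2$ for $s\le0$. Integrating over $s\in[-1/\alpha,0]$ gives $\mathbb E_\pi e^{-\psi}\ge ce^{-D}$, so
$$\tilde\pi\le C_1e^{D}e^{-\psi}\pi\le C_1e^D\pi.\tag{A.2}$$

Let $E=\{|x|\notin[R/4,R]\}$. Under $\pi$, the norm $|x_\perp|$ has Gaussian concentration about $R/2$, and $|s|$ has Gaussian tails beyond $\ell\le R/8$. Thus $\pi(E)\le Ce^{-cR^2}$. Since $R\ge8D$ and $R^2\ge d$, (A.2) gives $\tilde\pi(E)\le\frac14\wedge\frac Cd$. Outside $E$ we have $\psi\ge2\alpha s$ for $s\ge0$, and so
$$\tilde\pi(A^c)\le\tfrac14+C\alpha\int_{\ell/2}^\infty e^{-\alpha s}ds\le\tfrac12.$$

*Lower bound.* Rotate the construction as in Lemma 6.1. Then (6.2) gives
$$H:=D_{KL}(\tilde\pi\|\tilde\pi P^K)\le\frac{CK\alpha^2}{dM^2}.$$
Suppose $K\le c\,dM^2D/\alpha^2$, so that $H\le D/8$. By data processing,
$$H\ge\tilde\pi(A)\log\frac1{\tilde\pi P^K(A)}-\log2,$$
and hence $\tilde\pi P^K(A)\ge\frac14e^{-D/4}$.

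Let $\theta=e^{-D}/C_1$. By (A.2), $\mu_0=(1-\theta)\pi+\theta\tilde\pi$ is a warm start. Since $\pi P=\pi$,
$$\mu_0P^K(A)-\pi(A)\ge\theta\big(\tfrac14e^{-D/4}-Ce^{-D/2}\big)>e^{-2D}=\epsilon.\qquad∎$$

### A.3 Proof of Corollary 4.6

(a) Apply (6.1) with $\psi=r\varphi$, where $\varphi\in C_c^\infty$ and $r\to0$. Put $\varphi_0=\varphi-\mathbb E_\pi\varphi$. The densities of $\tilde\pi$ and $\tilde\pi P^K$ relative to $\pi$ are $1-r\varphi_0$ and $1-rP^{*K}\varphi_0$, up to uniform errors $O(r^2)$. Comparing terms of order $r^2$,
$$\tfrac12\|\varphi_0-P^{*K}\varphi_0\|_{L^2(\pi)}^2\le2KM^{-2}\,\mathbb E_\pi|\nabla\varphi|^2.$$
The left side is at least $\frac18\mathrm{Var}_\pi\varphi$, so $C_P\le16K/M^2$.

(b) Let $f=v(s)+\frac12|x_\perp|^2$ with $v(s)=-s^2/4+\frac32\Psi(|s|-\ell)$, and put $N=\int e^{-v}=e^{\Theta(\ell^2)}$. The function $v$ decreases on $[0,s_*]$, where $s_*=\frac32\ell+\frac34$. Moreover $\int_0^{s_*}e^v\le C$, and $v(s)=v(s_*)+\frac12(s-s_*)^2$ for $s\ge s_*$. So (F3) gives $C_P\le CN$.

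Let $\psi(s)$ rise smoothly from $0$ to $\log2$ across $[-4,4]$, with its first three derivatives smaller than $1/2$. Since $\pi(|s|\le4)\le C/N$, testing with $\psi$ gives $C_P\ge cN$.

Both $f$ and $f+\psi$ lie in $\mathcal G_{M/2}$, and $\tilde\pi$ is a warm start. As $\ell$ grows, $\tilde\pi(s<0)\to2/3$, so $\|\tilde\pi-\pi\|_{TV}\ge0.15$. Using $\mathbb E|x_\perp|^{-2}=1/(d-3)$, the right side of (6.2) is at most $CK/(dM^2N)$. By Pinsker's inequality, error $1/10$ requires $K\ge c\,dM^2N$. Lemma 6.3(i) with $\delta=e^{-M^2}$ gives the matching bound.

(c) Let $Q=\gamma(dx)T_0(x,dy)$. For $W=\langle u,\cdot\rangle$, the law of two consecutive stationary iterates is proportional to $e^{-\langle u,x\rangle}(1+\langle u,w(x,y)\rangle)Q$. Reversibility at $u=0$ makes $Q$ symmetric. Reversibility at all rational $u$ with $|u|<M$ then gives, $Q$-almost everywhere,
$$e^{\langle u,y-x\rangle}\big(1+\langle u,w(x,y)\rangle\big)=1+\langle u,w(y,x)\rangle.$$
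A nonconstant exponential is not a rational function, so $y=x$. ∎

### A.4 Proof of Theorem 5.1

We show that invariance forces a correlation between $U$ and $Z$, and that approximate linearity limits this correlation.

*Step 1: the required correlation.* The laws of $(a,Y)$ and $(a,X)$ are within $\delta_0$ in total variation, because $\mathbb P(|a|>\frac34\sqrt d)\le e^{-d/8}$. Hence the law of $U+tZ=(t^2Y-a)/t$ is within $\delta_0$ of $\gamma$.

Let $\mathcal E=\{|U|\vee|U+tZ|\le2\sqrt d\}$. Then $\mathbb P(\mathcal E^c)\le3\delta_0$, and $|Z|\le9\sqrt d$ on $\mathcal E$. Put $m=\mathbb E[|Z|^2;\mathcal E]$. Comparing the means of $|U+tZ|^2\wedge4d$ and $|U|^2\wedge4d$ gives
$$\tfrac t2\,m=-\mathbb E[\langle U,Z\rangle;\mathcal E]+O(d\delta_0).\tag{A.3}$$

*Step 2: test functions.* For $\varphi(z)=\int e^{\mathrm i\langle\xi,z\rangle}\nu(d\xi)$, let $\|\varphi\|_*=\int(1+|\xi|)\,|\nu|(d\xi)$. This norm is submultiplicative. With $r=d^{-3}$, define smoothed versions of $\hat z$ and $|z|$:
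$$V(z)=\frac{z\,e^{-r^2|z|^2}}{\sqrt{r^2+|z|^2}},\qquad\omega(z)=\frac{|z|^2e^{-r^2|z|^2}}{\sqrt{r^2+|z|^2}}.$$
Gaussian Fourier transforms give $\|e^{-b|z|^2}\|_*\le1+\sqrt{2bd}$ and $\|z_ie^{-r^2|z|^2/2}\|_*\le r^{-1}+\sqrt d$. Also, $(r^2+|z|^2)^{-1/2}$ is a constant multiple of $\int_0^\infty b^{-1/2}e^{-br^2}e^{-b|z|^2}db$. It follows that $\|V_i\|_*\le d^C$ and $\|\omega\|_*\le d^C$.

*Step 3: moments.* The function $H_j(u,v)=|v|^j\mathrm{He}_j(\langle u,\hat v\rangle)$ is a homogeneous polynomial of degree $j$ in $v$. Write it as $\sum H_{i_1\dots i_j}(u)v_{i_1}\cdots v_{i_j}$ with symmetric coefficients. Polarization loses a factor at most $j^j/j!$, so Lemma 6.2 gives
$$|\mathbb E[H_{i_1\dots i_j}(U)\varphi(Z)]|\le Cj^j\delta_0^\vartheta\|\varphi\|_*\qquad(j\ge2).$$
From now on $V$ and $\omega$ are evaluated at $Z$. Summing over the $d^j$ indices,
$$|\mathbb E[\omega|V|^{2i}H_j(U,V)]|\le\delta_0^\vartheta\,d^{C(j+2i)}\qquad(2\le j\le d).\tag{A.4}$$

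Let $l=\lfloor c\log(1/\delta_0)/\log d\rfloor$, so that $1\le l\le d/4$, and put $S=\langle U,V\rangle$. We use the expansion
$$S^q=\sum_{i\le q/2}\frac{q!}{2^ii!(q-2i)!}|V|^{2i}H_{q-2i}(U,V)$$
for $q\le2l+2$. If $c$ is small, (A.4) shows that the terms with $q-2i\ge2$ contribute at most $1/d$ in total to $\mathbb E[\omega S^q]$. Since $|V|\le1$, we obtain
$$\mathbb E[\omega S^{2l}]\le(2l-1)!!\,\mathbb E\omega+\tfrac1d,\qquad\mathbb E[\omega S^{2l+2}]\le(2l+1)!!\,\mathbb E\omega+\tfrac1d,$$
$$\big|\mathbb E[\omega S^{2l+1}]-(2l+1)!!\,\mathbb E[\omega|V|^{2l}S]\big|\le\tfrac1d.$$
By Cauchy–Schwarz, $\mathbb E[\omega S^{2l+1}]^2\le\mathbb E[\omega S^{2l}]\,\mathbb E[\omega S^{2l+2}]$. Therefore
$$\big|\mathbb E[\omega|V|^{2l}S]\big|\le\frac{\mathbb E\omega}{\sqrt{2l+1}}+\frac2d.\tag{A.5}$$

*Step 4: conclusion.* We have $\omega|V|^{2l}S=|V|^{2l+2}\langle U,Z\rangle$. On $\mathcal E$,
$$|Z|(1-|V|^{2l+2})\le(l+1)(r/2+2r^2|Z|^3)\le Cd^{-2}.$$
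Everywhere, $\omega\le|Z|\wedge r^{-1}$, so the event $\mathcal E^c$ contributes at most $Cd^{4}\sqrt{\delta_0}\le1/d$ to either side of (A.5). Combining (A.3) and (A.5),
$$\tfrac t2\,m\le\sqrt{m/(2l+1)}+C/d.$$
Hence $m\le C/l$, and $2d\,\eta(T)\le m+3d^2\delta_0\le C/l$. This is the claimed bound.

For the converse, use Lemma 6.3(ii) if $\delta\ge e^{-d}$ and Lemma 6.3(i) otherwise. In both cases $\Lambda_0^2\asymp d\wedge\log(1/\delta)$, and $|Z|\ge1/\Lambda_0$ with probability at least $c$. ∎

### A.5 Proofs of Theorem 5.2 and Corollary 5.3

Put $l=\log(1/\delta)/\log d$ and $q(|g|)=\mathbb E[|Z_g|^2\wedge d^2]$. Let $\chi_d$ denote the norm of a standard Gaussian vector in $\mathbb R^d$. Theorem 5.1 says that $\mathbb Eq(\chi_d)\le C/l$. On $[\sqrt d/2,\infty)$, the density of $\chi_{d-1}$ is at most twice that of $\chi_d$. Hence
$$\mathbb Eq(\chi_{d-1})\le C/l+d^2e^{-cd}\le C/l.$$

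Take $f=\Psi(|s|-\ell)+\frac12|x_\perp|^2$ with $\ell=c_1/\rho$. For a small constant $c_1$, (F1) shows that $f\in\mathcal F_{\sqrt d}(\rho)$. Start from $\mu_0=\pi(\cdot\mid s>0)$. Since $\ell$ is large, $\mu_0(0.1\ell\le s\le0.9\ell)\ge3/4$.

We have $\mu_0P^k\le2\pi P^k$ and $\|\pi P^k-\pi\|_{TV}\le k\delta$. For $k\le d^3$ this gives
$$\mathbb E\,q(|x_{k,\perp}|)\le2\,\mathbb Eq(\chi_{d-1})+2k\delta d^2\le C/l.$$

While $|s_k|\le\ell$, the gradient is $(0,x_{k,\perp})$. By isotropy, the law of the jump $Z_k$ is invariant under the orthogonal maps that fix this vector. So $Z_{k,1}\mathbf 1\{|Z_k|\le d\}$ has conditional mean zero and conditional variance at most $q(|x_{k,\perp}|)/(d-1)$.

Stop the chain when $|s_k|>\ell$. By Doob's inequality, the partial sums of these variables reach absolute value $0.1\ell$ within $K$ steps with probability at most $CK/(ld\ell^2)$. A jump longer than $d$ occurs with probability at most $CK/(ld^2)$.

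For $K\le c\,ld\ell^2$, these probabilities total at most $0.1$. Then $\mu_0P^K(s>0)\ge0.65$, whereas $\pi(s>0)=1/2$. This proves the lower bound. The upper bound is Lemma 6.3(ii) with $K=\lceil3\tau\rceil$.

For the corollary, starting from $\pi$ gives
$$\|\pi P-\pi\|_{TV}\le\|(\pi-\pi P^K)P\|_{TV}+\|\pi P^{K+1}-\pi\|_{TV}\le2\epsilon,$$
so Theorem 5.2 applies. For the upper bound, use Lemma 6.3(ii) with $\delta=\epsilon^3$ and $K=\lceil Cd\rho^{-2}\log^2(1/\epsilon)\rceil$. ∎

## Appendix B: Proofs of the Lemmas in Section 6

### B.1 Proof of Lemma 6.1

Let $J(x)=\int ww^\top T_0(x,dy)$, so that $\operatorname{tr}J\le M^{-2}$. Let $\tilde P$ be the kernel for $\tilde f$. By (4.1), $P\ge T_0/2$ and $\tilde P-P=\langle\nabla\psi,w\rangle T_0$. Bounding relative entropy by the $\chi^2$ divergence gives, for almost every $x$,
$$D_{KL}(\tilde P(x,\cdot)\|P(x,\cdot))\le2\nabla\psi^\top J\nabla\psi.$$
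Start both chains from $\tilde\pi$, which is stationary for $\tilde P$. The chain rule and data processing give
$$D_{KL}(\tilde\pi\|\tilde\pi P^K)\le2K\,\mathbb E_{\tilde\pi}[\nabla\psi^\top J\nabla\psi],$$
which implies (6.1).

Rotating both potentials by $O$ replaces $J(x)$ on the right by $O^\top J(Ox)O$. The Haar average of this matrix commutes with every orthogonal map fixing $x$. It therefore equals $b_1\hat x\hat x^\top+b_2(I-\hat x\hat x^\top)$, with $b_1,b_2\ge0$ and $b_1+(d-1)b_2\le M^{-2}$. Some $O$ gives at most the average, which proves (6.2). ∎

### B.2 Proof of Lemma 6.2

Let $\|h\|$ be the largest sup norm of $h$ and its first three derivatives. If $h$ is real, $\|h\|\le1/10$ and $|a|\le\frac34\sqrt d$, then $\frac12|x-a|^2+h$ lies in $\mathcal G_{\sqrt d}$. By (F2), its Cheeger constant is at least $1/2$.

Fix $s\in[-1,1]$ and put $\Theta(y,a)=\exp(\mathrm i\langle\xi,y\rangle-\mathrm is\langle\zeta,a\rangle/t)$. Averaging the defect bound over $a$ shows that
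$$\mathcal D(h):=\mathbb E\Big[e^{-h(X)}\int\big(\Theta(y,a)-\Theta(X,a)\big)\,T(X,X-a+\nabla h(X);dy)\Big]$$
satisfies $|\mathcal D(h)|\le C\delta_0$.

Conditionally on $X$, take $U+\nabla h(X)/t$ as the new Gaussian variable. This removes $h$ from the argument of $T$. With $G=(U-\mathrm is\zeta)/t$, $p=(\xi-ts\zeta)/2$ and $\langle\cdot,\cdot\rangle$ extended bilinearly, we obtain, under the law (5.1),
$$\mathcal D(h)=\mathbb E\Big[\exp\Big(-h+\langle G,\nabla h\rangle-\frac{|\nabla h|^2}{2t^2}\Big)e^{2\mathrm i\langle p,X\rangle}\,\Xi\Big],\qquad\Xi=e^{\mathrm is\langle\zeta,U\rangle}\big(e^{\mathrm i\langle\xi,Z\rangle}-1\big).$$
Here $h$ and $\nabla h$ are evaluated at $X$. The second derivative of $r\mapsto\mathcal D(rh)$ at $0$ is $\mathcal Q(h,h)$, where
$$\mathcal Q(h_1,h_2)=\mathbb E\Big[\Big((h_1-\langle G,\nabla h_1\rangle)(h_2-\langle G,\nabla h_2\rangle)-\frac{\langle\nabla h_1,\nabla h_2\rangle}{t^2}\Big)e^{2\mathrm i\langle p,X\rangle}\,\Xi\Big].$$

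Suppose $h$ is real with $\|h\|\le1$. Given $X$, the variable $\langle U,\nabla h\rangle$ is Gaussian with variance at most $1$. So the fourth derivative of $\mathcal D(rh)$ is bounded by an absolute constant for $|r|\le1/10$. A central second difference with $r=\delta_0^{1/4}/10$ gives $|\mathcal Q(h,h)|\le C\sqrt{\delta_0}$. By polarization,
$$|\mathcal Q(h_1,h_2)|\le C\sqrt{\delta_0}\,\|h_1\|\|h_2\|$$
for all complex $h_1,h_2$.

Choose $h_\pm=e^{\mathrm i\langle-p\pm\zeta,x\rangle}$ and $h_0=e^{-\mathrm i\langle p,x\rangle}$, whose norms are at most $C(1+|\xi|)^3$. In the following difference all terms involving $p$ cancel:
$$\mathcal Q(h_+,h_-)-\mathcal Q(h_0,h_0)=t^{-2}\,\mathbb E\big[\big((\langle\zeta,U\rangle-\mathrm is)^2-1\big)\Xi\big].$$
Define the entire function
$$\Gamma(s)=\mathbb E\big[e^{\mathrm is\langle\zeta,U\rangle+s^2/2}e^{\mathrm i\langle\xi,Z\rangle}\big]=\sum_j\frac{(\mathrm is)^j}{j!}\,\mathbb E\big[\mathrm{He}_j(\langle\zeta,U\rangle)e^{\mathrm i\langle\xi,Z\rangle}\big].$$
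Since $\mathbb Ee^{\mathrm is\langle\zeta,U\rangle+s^2/2}=1$, the difference above equals $-t^{-2}e^{-s^2/2}\Gamma''(s)$. Thus $|\Gamma''|\le C\sqrt{\delta_0}(1+|\xi|)^6$ on $[-1,1]$. Also $|\Gamma''|\le C$ on the complex disc $|s|\le4$.

Apply the two-constants theorem (Ransford, 1995) in this disc slit along $[-1,1]$. The harmonic measure of the slit is bounded below on the unit disc by some absolute $\vartheta'\in(0,1/6]$. Hence
$$|\Gamma''(s)|\le C\big(\sqrt{\delta_0}(1+|\xi|)^6\big)^{\vartheta'}\le C\delta_0^{\vartheta'/2}(1+|\xi|)\qquad(|s|\le1).$$
Cauchy's estimates finish the proof. ∎

### B.3 Proof of Lemma 6.3

*Tails.* Integrate the divergence of $xe^{|x|^2/8}\pi(x)$ and use dissipativity and $d\le M^2$. This gives $\mathbb E_\pi[e^{|x|^2/8}(|x|^2/4-2M^2)]\le0$. Hence $\mathbb E_\pi e^{|x|^2/8}\le3e^{2M^2}$, and $\pi(|x|>7M)\le\frac12e^{-2M^2}$.

*Invariance.* Let $Q$ be the kernel of steps 2–4. First omit the clipping, allowing a signed kernel. This kernel is affine in the gradient, so we may replace $\nabla f_i$ by $\nabla f$.

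Put $q=\pi/\Lambda$ and start from $\pi$. The joint density of $x$ and the final direction $v$ is $\Lambda q+\partial_vq$. For each $v$, the density of the output at $y$ is
$$\Lambda(y)\int_0^\infty(\Lambda q+\partial_vq)(y-rv)\,e^{-\int_0^r\Lambda(y-sv)ds}\,dr=\Lambda(y)q(y)=\pi(y),$$
because the integrand is $-\frac d{dr}\big[q(y-rv)e^{-\int_0^r\Lambda(y-sv)ds}\big]$.

In case (i), $|\nabla f_i|+|\nabla\log\Lambda|\le3|x|+2M\le\Lambda/2$, so clipping never occurs. In case (ii), let $p_0=\langle\nabla f_i(x),v\rangle/\Lambda_0$ with $x\sim\pi$. For large $C$, the tail bound and concentration on the sphere give $\mathbb Ep_0^2\le1$ and $\mathbb P(|p_0|>\frac12)\le\delta^2$. Therefore $\|\pi Q-\pi\|_{TV}\le\mathbb E(|p_0|-\frac12)_+\le\delta$.

*An invariant comparison chain.* Follow $Q$ by the kernel of a maximal coupling of $\pi Q$ with $\pi$. The resulting kernel $\hat Q$ preserves $\pi$, and from $\pi$ it differs from $Q$ with probability at most $\delta$.

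Let $\hat P=(I+\hat Q)/2$. Since $\mu_0\hat P^k\le2\pi$, telescoping gives $\|\mu_0P^K-\mu_0\hat P^K\|_{TV}\le K\delta$. Let $\varphi_k\in[0,2]$ be the density of $\mu_0\hat P^k$ relative to $\pi$. As $\hat Q^*$ is a contraction of $L^2(\pi)$,
$$\mathrm{Var}_\pi\varphi_{k+1}\le\mathrm{Var}_\pi\varphi_k-\tfrac12\mathcal E(\varphi_k),\qquad\mathcal E(\varphi)=\tfrac12\iint(\varphi(y)-\varphi(x))^2\,\pi(dx)\hat Q(x,dy).\tag{B.1}$$

*A Poincaré inequality for the chain.* Let $Z'$ have uniform direction and length density $4\Lambda_0^3r^2e^{-2\Lambda_0r}\le3\Lambda_0e^{-\Lambda_0r}$. Within the ball of radius $8M$, the kernel $Q(x,\cdot)$ dominates one sixth of the law of $x+Z'$. In case (ii) this holds everywhere.

For $0\le\varphi\le2$, put $e(x)=\mathbb E(\varphi(x+Z')-\varphi(x))^2$. The domination and the tail bound give
$$\mathbb E_\pi e\le12\,\mathcal E(\varphi)+C\delta.$$

The density of $Z'$ is proportional to $|z|^{3-d}e^{-2\Lambda_0|z|}$ and lies in $W^{1,1}$. Its score has mean zero and covariance $d^{-1}(2(d-2)^2+2)\Lambda_0^2I\preceq2d\Lambda_0^2I$. By Cauchy–Schwarz, the function $\bar\varphi(x)=\mathbb E\varphi(x+Z')$ satisfies $|\nabla\bar\varphi|^2\le2d\Lambda_0^2e$ and $(\bar\varphi-\varphi)^2\le e$. Therefore
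$$\mathrm{Var}_\pi\varphi\le(2+4d\Lambda_0^2C_P)\,\mathbb E_\pi e\le\tfrac\tau4\big(\mathcal E(\varphi)+\delta\big).$$
With (B.1), this gives $\mathrm{Var}_\pi\varphi_K\le e^{-2K/\tau}+\tau\delta$. Taking square roots and adding $K\delta$ proves the lemma. ∎
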